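\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\newcommand{\M}{\mathbf M}
\newcommand{\Mp}{\widehat{\mathbf M}}
\newcommand{\bP}{\mathbf P}
\newcommand{\bL}{\mathbf L}
\newcommand{\W}{\mathbf W}
\newcommand{\E}{\mathbf E}
\newcommand{\Pold}{\boldsymbol{\mathcal M}}
\newcommand{\Pmp}{\mathbf P_{\mathrm{mp}}}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bF}{\boldsymbol F}
\newcommand{\Ndof}{N_{\mathrm{dof}}}
\newcommand{\ii}{\mathrm i}

\title{Preconditioning the isogeometric mass matrix by scaling between the Cholesky factors: degree-explicit bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
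\maketitle

\begin{abstract}
Loli, Sangalli and Tani precondition the isogeometric mass matrix by a two-sided diagonal scaling of the parametric one. They prove that, for fixed degree $p$ and quasi-uniform meshes, the condition number tends to $1$ as the mesh size $h$ tends to $0$. We put the same diagonal matrix between the Cholesky factors of the parametric mass matrix, at no extra cost. If the Jacobian determinant is positive and Lipschitz, the condition number is then bounded independently of $h$ and $p$, and is at most $1+Chp\log(p+1)$, with $C$ independent of the degree and of the knots. This rate is sharp for the new preconditioner. Both upper bounds extend to conforming multipatch domains. For the original scaling, a bilinear map and a uniform mesh already give a condition number of at least $1+he^{p/25}$ when $p$ is large and $4(p+1)h\le1$. Finally, on a singular patch with nonnegative polynomial Jacobian determinant and a quasi-uniform mesh, the new preconditioner satisfies a bound independent of $h$ and polynomial in $p$.
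\end{abstract}

\section{Introduction}

In isogeometric analysis \cite{HCB}, splines describe both the domain and the discrete solution, and high degree and high smoothness are commonly used. This paper concerns linear systems with the Galerkin mass matrix $\M$, which occur at every step of an explicit time integrator and in every $L^2$-projection. The condition number of $\M$ is exponential in the degree $p$, so iterative solvers need a preconditioner.

The parametric mass matrix $\Mp$ is a Kronecker product of banded matrices, and a system with it is solved in $O(p\Ndof)$ operations, where $\Ndof$ is the number of unknowns. As a preconditioner it is robust in $p$ and in the mesh size $h$, but it ignores the geometry. Kronecker approximations that include the geometry are studied in \cite{GC,VSB}, and for $1$-forms in \cite{KLSTV}. The weight-adjusted inverse of Chan and Evans \cite{CE} uses two solves with $\Mp$ and a product with a second weighted mass matrix, which in dimension $d$ takes $O(p^d\Ndof)$ operations in assembled form. Owezarek and Barham \cite{OB} have recently bounded its condition number independently of the discrete space. For Lipschitz weights on a patch they also prove the bound $1+Ch^2$, where $C$ depends on $p$ and on the quasi-uniformity of the mesh.

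The closest work to ours is that of Loli, Sangalli and Tani \cite{LST}, whose preconditioner is
\begin{equation}\label{eq:old}
\Pold=\W^{1/2}\Mp\W^{1/2},\qquad \W=\operatorname{diag}(\M)\operatorname{diag}(\Mp)^{-1}.
\end{equation}
It costs $O(p\Ndof)$ operations. Their main result \cite[Theorem 2]{LST} is that $\kappa(\Pold^{-1}\M)\to1$ as $h\to0$, for fixed $p$, quasi-uniform meshes and a positive continuous Jacobian determinant. The estimate behind it contains a factor exponential in $p$, whereas their experiments suggest that $\kappa-1$ is linear in $p$ \cite[Remark 3]{LST}. On multipatch domains they prove an $h$-independent bound, which depends on $p$ and on the number of adjacent patches and does not tend to $1$.

We keep the ingredients of \eqref{eq:old} and change their order. If $\Mp=\bL\bL^T$ is the Cholesky factorization, we use
\[
\bP=\bL\W\bL^T\qquad\text{in place of}\qquad \Pold=\W^{1/2}\bL\bL^T\W^{1/2}.
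\]
For a positive Lipschitz Jacobian determinant, Theorem \ref{thm:patch} bounds $\kappa(\bP^{-1}\M)$ independently of the spline space and gives
\begin{equation}\label{eq:main}
\kappa(\bP^{-1}\M)\le1+C\,h\,p\log(p+1)
\end{equation}
for all degrees and all knot vectors, with $C$ depending only on $d$ and the parametrization. Theorem \ref{thm:mp} gives the same two bounds on conforming multipatch domains, independently of how many patches there are and how many of them meet. If one allows a product with $\M$, as in the cost of the weight-adjusted inverse, the bound becomes $1+C(hp\log(p+1))^2$ once $hp\log(p+1)$ is small. Thus the rate of \cite{OB} is reached with explicit dependence on $p$, on arbitrary knots and on several patches.

The change of preconditioner is necessary. Theorem \ref{thm:exp} shows that $(\kappa(\Pold^{-1}\M)-1)/h$ grows exponentially in $p$ for a bilinear map on fine uniform meshes, so the linear growth observed in \cite{LST} does not persist. The same example shows that the logarithm in \eqref{eq:main} cannot be removed for $\bP$.

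The matrix $\bP$ is diagonal in the basis obtained by orthonormalizing the B-splines from left to right. This basis is classical \cite{GMRS,LNP}, and so is the decay of inverse spline Gram matrices for fixed degree \cite{PS}. Our main tool is a localization estimate for this basis with explicit dependence on the degree.

Section \ref{sec:prel} fixes the notation. Section \ref{sec:patch} treats one patch, including a class of singular parametrizations, and Section \ref{sec:mp} treats several patches. Section \ref{sec:cost} discusses the cost. Section \ref{sec:model} proves the two lower bounds, and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prel}

We write $\|\cdot\|_I$ for the norm of $L^2(I)$, omitting $I$ when it is the whole domain, and $(\cdot,\cdot)$ for the inner product. For symmetric positive definite $\bP$ and $\M$, $\kappa(\bP^{-1}\M)$ is the ratio of the extreme eigenvalues of $\bP^{-1}\M$. For $a,b\ge0$,
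\[
a\sim_\varepsilon b\qquad\text{means}\qquad e^{-\varepsilon}b\le a\le e^{\varepsilon}b .
\]
This relation is preserved by sums and integrals. If $\bu^T\bP\bu\sim_\varepsilon\bu^T\M\bu$ for all $\bu$, then $\kappa(\bP^{-1}\M)\le e^{2\varepsilon}$.

\subsection{B-splines}\label{sec:bs}

Let $p\ge1$ and $\ell=p+1$. We consider B-splines of degree $p$ on open knot vectors in $[0,1]$, with interior multiplicities at most $p$. The knots are otherwise arbitrary. Let $h$ be the largest length of a knot span and $H$ the largest length of the support of a B-spline, among all knot vectors in use. Then $h\le H\le\ell h$. The relevant length scale will be
\begin{equation}\label{eq:delta}
\delta:=150\,H\,(1+\log\ell).
\end{equation}

By $b_1,\dots,b_n$ we denote either a full B-spline basis, or such a basis with its first function, its last function, or both removed. In each case the knots satisfy $0=t_1\le\dots\le t_{n+\ell}=1$ and $0<t_{i+\ell}-t_i\le H$. Divided differences are given by the Peano formula \cite{dB}
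\begin{equation}\label{eq:peano}
[t_i,\dots,t_{i+\ell}]f=\frac{1}{p!\,(t_{i+\ell}-t_i)}\int b_i\,f^{(\ell)},\qquad f\in H^\ell(t_i,t_{i+\ell}).
\end{equation}
Let $\phi_1,\dots,\phi_n$ be obtained from $b_1,\dots,b_n$ by Gram--Schmidt orthonormalization in this order. Then $\phi_i$ is supported in $[0,x_i]$, where $x_i:=t_{i+\ell}$ is called the node of $\phi_i$.

\subsection{Isogeometric space on a patch}

Let $\widehat B_i$, $i=1,\dots,\Ndof$, be the tensor products of $d$ families as above, on $\widehat\Omega=(0,1)^d$. For a weight $\omega$ we set
\[
[\M]_{i,j}=\int_{\widehat\Omega}\omega\,\widehat B_i\widehat B_j,\qquad
[\Mp]_{i,j}=\int_{\widehat\Omega}\widehat B_i\widehat B_j .
\]
The mass matrix of the patch $\bF(\widehat\Omega)$ corresponds to $\omega=|\det D\bF|$. The coefficient vector of a spline $u$ is denoted by $\bu$.

\begin{ass}\label{ass:w}
The weight $\omega$ is continuous and positive on $[0,1]^d$.
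\end{ass}

We measure the global and the local variation of $\omega$ by
\[
\chi(\omega):=\frac{\max\omega}{\min\omega},\qquad
\theta(\omega):=\max_{|\bx-\by|_\infty\le\delta}\log\frac{\omega(\bx)}{\omega(\by)} .
\]

\subsection{Isogeometric spaces on a multipatch domain}

Let $\overline\Omega$ be the union of the closures of disjoint patches $\bF^{(r)}(\widehat\Omega)$, where each $\bF^{(r)}$ is continuous and injective on $[0,1]^d$. An \emph{entity} $\Gamma$ is the image under some $\bF^{(r)}$ of a relatively open face of the cube, of any dimension from $0$ to $d$.

\begin{ass}\label{ass:mp}
Each weight $\omega^{(r)}=|\det D\bF^{(r)}|$ satisfies Assumption \ref{ass:w}. Two entities are either disjoint or equal. In the second case their parametrizations differ by a permutation and reflections of the coordinates, which map knot vectors to knot vectors.
\end{ass}

The space $V_h$ consists of the continuous functions $u$ on $\overline\Omega$ for which each $u\circ\bF^{(r)}$ lies in the full spline space of patch $r$. Its basis is obtained by gluing matching B-splines, and its mass matrix satisfies $\bu^T\M\bu=\sum_r\int_{\widehat\Omega}\omega^{(r)}(u\circ\bF^{(r)})^2$.

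\subsection{Kronecker product and Cholesky factors}

On a patch, $\Mp=\Mp_d\otimes\dots\otimes\Mp_1$. If $\Mp_k=\bL_k\bL_k^T$ are the univariate Cholesky factorizations, then $\bL=\bL_d\otimes\dots\otimes\bL_1$. Each $\bL_k$ has bandwidth $p$ and entries $(b_i,\phi_j)$. Hence $\boldsymbol c=\bL^T\bu$ is the coefficient vector of $u$ in the tensor product of the orthonormal bases. The $i$-th function of this basis has as node $\bx_i$ the upper corner of the support of $\widehat B_i$.

\section{Mass preconditioner on a patch}\label{sec:patch}

We call $\W=\operatorname{diag}(w_i)$ \emph{admissible} for $\omega$ if each $w_i$ lies between the minimum and the maximum of $\omega$ on the support of $\widehat B_i$. The matrix in \eqref{eq:old} is admissible, and so is the matrix of the values of $\omega$ at the Greville points. We define
\begin{equation}\label{eq:P}
\bP:=\bL\W\bL^T,\qquad\text{so that}\qquad \bu^T\bP\bu=\sum_iw_ic_i^2 .
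\end{equation}

The analysis starts with an interior interpolation inequality. Its constant is exponential in $r$ only, and not in $\ell$.

\begin{lem}\label{lem:int}
Let $\rho=H/\ell$, and let $f\in H^\ell(a,b)$ satisfy $\|f\|_{(a,b)}\le(4\rho)^\ell A$ and $\|f^{(\ell)}\|_{(a,b)}\le A$. Then
\[
\|f^{(\ell-r)}\|_{(a+32H,\,b-32H)}\le(20\rho)^rA,\qquad r=1,\dots,\ell .
\]
\end{lem}

\begin{proof}
We use the maximally flat polynomial known from wavelet theory \cite{Dau},
\[
Q(z)=\sum_{j=\ell}^{2\ell-1}\binom{2\ell-1}{j}z^j(1-z)^{2\ell-1-j}.
\]
For $z\in[0,1]$ it is the probability of at least $\ell$ successes in $2\ell-1$ trials. Hence $Q(z)+Q(1-z)=1$ and, by a union bound, $0\le Q(z)\le\min\{1,(4z)^\ell\}$.

The function $z(\xi)=\sin^2(8\rho\xi)/(8\rho\xi)^2$ is the Fourier transform of a hat function supported in $[-16\rho,16\rho]$. So $Q(z(\xi))$ is the Fourier transform of a function $K$ supported in $[-32H,32H]$. Since $4z(\xi)\le(4\rho\xi)^{-2}$ and $4(1-z(\xi))\le(16\rho\xi)^2$, we have
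\begin{equation}\label{eq:filter}
Q(z(\xi))\le(4\rho|\xi|)^{-(\ell-r)},\qquad 1-Q(z(\xi))\le(16\rho|\xi|)^r .
\end{equation}
By the Paley--Wiener theorem, $(1-Q(z(\xi)))/(\ii\xi)^r$ is the Fourier transform of a function $K_r$ that is also supported in $[-32H,32H]$. For any extension of $f$ to $H^\ell(\mathbb R)$,
\[
f^{(\ell-r)}=K^{(\ell-r)}*f+K_r*f^{(\ell)} .
\]
On $(a+32H,b-32H)$ the right-hand side does not change if $f$ and $f^{(\ell)}$ are set to zero outside $(a,b)$. By Plancherel's theorem and \eqref{eq:filter}, its norm there is at most $(4\rho)^rA+(16\rho)^rA\le(20\rho)^rA$.
\end{proof}

The next lemma compares the truncation of a spline at a point with the truncation of its orthonormal expansion. The proof is a cut-off argument of the kind used for interior finite element estimates \cite{NS}.

\begin{lem}\label{lem:loc}
For $u=\sum_{i=1}^nc_i\phi_i$ and $0<s<1$, let
\[
\Phi(s):=\int_0^su^2-\sum_{x_i\le s}c_i^2 .
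\]
Then $0\le\Phi(s)\le\frac94\int_{\max\{s-\delta,0\}}^su^2$.
\end{lem}

\begin{proof}
Let $v$ be the restriction to $(0,s)$ of $u-\sum_{x_i\le s}c_i\phi_i$. The functions in the sum are supported in $[0,s]$. Hence $v$ is orthogonal to every $b_i$ with $x_i\le s$, and
\[
\Phi(s)=\|v\|^2=\int_0^svu .
\]
The claim is clear for $s\le\delta$, so let $s>\delta$.

\emph{Part I: a primitive of $v$.}
Let $f\in H^\ell(0,s)$ satisfy $f^{(\ell)}=v$ and vanish at $t_1,\dots,t_\ell$. Zeros are always counted with multiplicity. By \eqref{eq:peano} and induction, $f$ vanishes at all knots $t_j\le s$.

Let $x\in(H,s)$ and $t_j\le x<t_{j+1}$. Then $j>\ell$, and the $\ell$ zeros $t_{j-\ell+1},\dots,t_j$ lie in $[x-H,x]$. By Rolle's theorem $f^{(\ell-1)}$ has a zero in this interval, so it is bounded there by $\int_{x-H}^x|v|$. The interpolation error formula with $\ell-1$ of the zeros gives
\[
|f(x)|\le\frac{H^{\ell-1}}{(\ell-1)!}\int_{x-H}^x|v| .
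\]
Since $\ell^\ell/(\ell-1)!\le\ell e^{\ell-1}\le4^\ell$, Young's inequality yields $\|f\|_{(H,s)}\le(4H/\ell)^\ell\|v\|$. By Lemma \ref{lem:int},
\begin{equation}\label{eq:der}
\|f^{(\ell-r)}\|_{(33H,\,s-32H)}\le(20H/\ell)^r\|v\|,\qquad r=1,\dots,\ell .
\end{equation}

\emph{Part II: a cut-off function.}
Let $a_j=80H/j$, and let $J$ be the interval of length $a_1+\dots+a_\ell\le80H(1+\log\ell)$ that ends at $s-32H$. By \eqref{eq:delta}, $J$ lies to the right of both $33H$ and $s-\delta$. As in \cite[Section 1.3]{Hor}, we convolve a step function with the normalized indicator functions of intervals of lengths $a_1,\dots,a_\ell$. This gives $\eta\in W^{\ell,\infty}(\mathbb R)$ with $0\le\eta\le1$, equal to $1$ to the left of $J$ and to $0$ to the right of $J$, and with
\begin{equation}\label{eq:eta}
|\eta^{(r)}|\le\frac{2^{r-1}}{a_1\cdots a_r}=\frac{r!}{2\,(40H)^r},\qquad r=1,\dots,\ell .
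\end{equation}

\emph{Part III: conclusion.}
The function $\eta f$, extended by zero, belongs to $H^\ell(0,1)$ and vanishes at all knots. By \eqref{eq:peano}, $\int_0^1(\eta f)^{(\ell)}u=0$. The Leibniz rule, \eqref{eq:der}, \eqref{eq:eta} and $\binom\ell r r!\le\ell^r$ give
\[
\Big|\int_0^s\eta vu\Big|\le\sum_{r=1}^\ell\binom\ell r\int_J|\eta^{(r)}f^{(\ell-r)}u|
\le\frac12\sum_{r=1}^\ell2^{-r}\|v\|\,\|u\|_J\le\frac12\|v\|\,\|u\|_J .
\]
Moreover $|\int_0^s(1-\eta)vu|\le\|v\|\,\|u\|_{(s-\delta,s)}$. Adding the two bounds, we obtain $\|v\|^2\le\frac32\|v\|\,\|u\|_{(s-\delta,s)}$.
\end{proof}

\begin{cor}\label{cor:lip}
Let $0\le\theta\le1/10$, and let $\log\omega$ be Lipschitz in each variable with constant $\theta/\delta$. Then every spline $u$ satisfies
\[
\sum_i\omega(\bx_i)c_i^2\sim_{3d\theta}\int_{\widehat\Omega}\omega u^2 .
\]
\end{cor}

\begin{proof}
Let $d=1$. Inserting $\omega(x)=\omega(1)-\int_x^1\omega'$ and using $\sum_ic_i^2=\|u\|^2$, we find
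\[
\sum_i\omega(x_i)c_i^2-\int_0^1\omega u^2=\int_0^1\omega'(s)\Phi(s)\,ds .
\]
For $s\ge x$ we have $|\omega'(s)|\le(\theta/\delta)e^{\theta(s-x)/\delta}\omega(x)$. By Lemma \ref{lem:loc} and Fubini's theorem, the modulus of the right-hand side is at most
\[
\frac94\int_0^1u(x)^2\int_x^{\min\{x+\delta,1\}}|\omega'(s)|\,ds\,dx\le\frac94(e^\theta-1)\int_0^1\omega u^2 .
\]
For $\theta\le1/10$ we have $\frac94(e^\theta-1)\le2.4\,\theta\le1-e^{-3\theta}$, which proves the claim. For $d>1$ we apply the univariate result in one variable at a time, with the others fixed.
\end{proof}

\begin{thm}\label{thm:patch}
Let Assumption \ref{ass:w} hold, let $\W$ be admissible, and set $\theta=\theta(\omega)$. For every degree and all knot vectors:
\begin{enumerate}
\item[(i)] $\bu^T\bP\bu\sim_{\log\chi(\omega)}\bu^T\M\bu$, and hence $\kappa(\bP^{-1}\M)\le\chi(\omega)^2$;
\item[(ii)] if $\theta\le1/10$, then $\bu^T\bP\bu\sim_{(3d+2)\theta}\bu^T\M\bu$, and hence $\kappa(\bP^{-1}\M)\le e^{(6d+4)\theta}$.
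\end{enumerate}
In particular, $\kappa(\bP^{-1}\M)\to1$ along every sequence of spline spaces with $H\log(p+1)\to0$. If $\omega$ is also Lipschitz, then
\[
\kappa(\bP^{-1}\M)\le1+CH\log(p+1)\le1+2C\,hp\log(p+1),
\]
where $C$ depends only on $d$ and the Lipschitz constant of $\log\omega$.
\end{thm}

\begin{proof}
Both quadratic forms lie between $(\min\omega)\|u\|^2$ and $(\max\omega)\|u\|^2$, which gives (i). For (ii), define
\begin{equation}\label{eq:reg}
\widetilde\omega(\bx):=\max_{\by\in[0,1]^d}\omega(\by)\,e^{-\theta|\bx-\by|_\infty/\delta}.
\end{equation}
Then $\log\widetilde\omega$ is Lipschitz with constant $\theta/\delta$. Subdividing the segment from $\bx$ to $\by$ gives $\log(\omega(\by)/\omega(\bx))\le\theta+\theta|\bx-\by|_\infty/\delta$, and therefore $\omega\le\widetilde\omega\le e^\theta\omega$. Corollary \ref{cor:lip} for $\widetilde\omega$ now implies
\[
\sum_i\omega(\bx_i)c_i^2\sim_{(3d+1)\theta}\bu^T\M\bu .
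\]
Since $H\le\delta$, admissibility gives $w_i\sim_\theta\omega(\bx_i)$, and (ii) follows from \eqref{eq:P}.

The limit follows from (ii) and uniform continuity. Finally, let $\Lambda$ be the Lipschitz constant of $\log\omega$ for the maximum norm. Then $\theta\le\Lambda\delta$ and $\chi(\omega)\le e^\Lambda$. Using (ii) if $\theta\le1/10$ and (i) otherwise, we get $\kappa\le1+C(d,\Lambda)\,\theta$.
\end{proof}

\begin{rem}
The constants in (ii) do not involve $\chi(\omega)$. Since boundary functions may be removed in Section \ref{sec:bs}, the theorem also covers homogeneous Dirichlet conditions on whole sides of the patch.
\end{rem}

Singular parametrizations are tested in \cite{LST} but lie outside the theory there. Because (ii) is independent of $\chi(\omega)$, it yields a bound for singular polynomial patches.

\begin{prop}\label{prop:sing}
Let $\omega$ be a polynomial of total degree $q\ge1$ that is nonnegative on $[0,1]^d$, and let $\W$ be as in \eqref{eq:old}. If all nonempty knot spans have length at least $\alpha h$, then
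\[
\kappa(\bP^{-1}\M)\le C\,p^{4q(d+1)},
\]
where $C$ depends only on $d$, $q$ and $\alpha$.
\end{prop}

\begin{proof}
Define $\widetilde\omega$ by \eqref{eq:reg} with $\theta=1/10$. It is positive, $\widetilde\omega\ge\omega$, and $\theta(\widetilde\omega)\le1/10$. Let $R$ be a mesh element and $\bx\in R$. By scaling and equivalence of norms, $\omega(\by)\le C(1+|\bx-\by|_\infty/h)^q\max_R\omega$. Hence
\[
\max_R\widetilde\omega\le C(\delta/h)^q\max_R\omega\le C\ell^{2q}\max_R\omega .
\]
The Remez inequality of \cite{BG} states that $\max_R|\omega|\le(4d|R|/|A|)^q\sup_A|\omega|$ for every $A\subset R$ of positive measure. So the set $A\subset R$ on which $\omega<(8d\ell^{2d})^{-q}\max_R\omega$ has measure at most $|R|/(2\ell^{2d})$. A Legendre expansion gives $\max_Ru^2\le\ell^{2d}|R|^{-1}\int_Ru^2$ for every spline $u$, so that $\int_Au^2\le\frac12\int_Ru^2$. Summing over the elements, we obtain
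\[
\gamma\int\widetilde\omega u^2\le\int\omega u^2\le\int\widetilde\omega u^2,\qquad\gamma=c\,\ell^{-2q(d+1)} .
\]
This holds in particular for $u=\widehat B_i$. Thus the matrices built from $\widetilde\omega$ satisfy $\gamma\widetilde\M\le\M\le\widetilde\M$ and $\gamma\widetilde\bP\le\bP\le\widetilde\bP$. Theorem \ref{thm:patch}(ii) for $\widetilde\omega$ gives $\kappa(\bP^{-1}\M)\le C\gamma^{-2}$.
\end{proof}

\section{Mass preconditioner on a multipatch domain}\label{sec:mp}

The Schwarz method of \cite{LST} treats an interface unknown once for each patch that contains it. We use instead a direct decomposition by entities, based on extensions of minimal $L^2$-norm. Decompositions of this type were used by Ainsworth and Jiang \cite{AJ,Jiang} to precondition $p$-version finite element mass matrices.

Let $X$ be a full univariate spline space with basis $b_1,\dots,b_m$. Let $X_\circ=\operatorname{span}\{b_2,\dots,b_{m-1}\}$, let $\Pi_\circ$ be the $L^2$-projection onto $X_\circ$, and set
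\[
\psi_0=b_1-\Pi_\circ b_1,\qquad\psi_1=b_m-\Pi_\circ b_m .
\]
Then $\psi_j(j)=1$ and $\psi_j(1-j)=0$. Every $u\in X$ splits as $u=u_0+u_\circ+u_1$, with $u_j=u(j)\psi_j$ and $u_\circ\in X_\circ$.

\begin{lem}\label{lem:split}
There are absolute constants $c,C>0$ such that, for all $u\in X$:
\begin{enumerate}
\item[(i)] $\|u\|^2\sim_3\|u_0\|^2+\|u_\circ\|^2+\|u_1\|^2$;
\item[(ii)] if $\log\omega$ is Lipschitz with constant $\theta/\delta$ and $\varepsilon:=\theta+e^{-1/(40\delta)}\le c$, then
\[
\int_0^1\omega u^2\sim_{C\varepsilon}\omega(0)\|u_0\|^2+\int_0^1\omega u_\circ^2+\omega(1)\|u_1\|^2 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) Since $u_\circ$ is orthogonal to $u_0$ and $u_1$, it suffices to show that the cosine of the angle between $\psi_0$ and $\psi_1$ has modulus at most $\sqrt3/2$. Let $k_0,k_1\in X$ represent evaluation at $0$ and at $1$. They are orthogonal to $X_\circ$ and form the dual basis of $\psi_0,\psi_1$, so their cosine has the same modulus. Also $\int k_j=1$, and $\|k_j\|^2\ge\ell^2$ because $X$ contains the polynomials of degree $p$.

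The operator $(Tu)(x)=xu(x)+\ell\int_x^1u$ maps $X$ into itself, since it preserves smoothness and the terms of degree $\ell$ cancel. It satisfies $(Tu)(0)=\ell\int u$, $(Tu)(1)=u(1)$ and
\[
(Tu,v)+(u,Tv)=2\int xuv+\ell\int u\int v .
\]
Taking $u=v=k_0$, and then $u=k_0$, $v=k_1$, we obtain
\[
\int xk_0^2=\frac\ell2,\qquad(k_0,k_1)=2\int xk_0k_1 .
\]
By reflection, $\int(1-x)k_1^2=\ell/2$. Let $\beta_j=\ell/(2\|k_j\|^2)\le1/4$. After a reflection we may assume $\beta_0\le\beta_1$. The Cauchy--Schwarz inequality with weight $x$ gives
\[
\frac{|(k_0,k_1)|}{\|k_0\|\,\|k_1\|}\le2\sqrt{\beta_0(1-\beta_1)}\le2\sqrt{\beta_0(1-\beta_0)}\le\frac{\sqrt3}2 .
\]

(ii) We take $c\le1/20$ and write $\|u\|_\omega^2=\int\omega u^2$. For the family $b_2,\dots,b_m$, the last orthonormal function is $\psi_1/\|\psi_1\|$ and its node is $1$. We apply Corollary \ref{cor:lip} for this family to $u_\circ+u_1$ and to $u_\circ$, and then repeat the argument after a reflection. This gives
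\begin{equation}\label{eq:half}
\|u_\circ+u_j\|_\omega^2\sim_{6\theta}\|u_\circ\|_\omega^2+\omega(j)\|u_j\|^2,\qquad j=0,1 .
\end{equation}
Let $\nu=1/(20\delta)$. The corollary also applies, with parameter $1/10$, to $u_1$ with the weight $\omega e^{\nu(1-x)}$ and, after reflection, to $u_0$ with the weight $\omega e^{\nu x}$. Hence
\begin{equation}\label{eq:cross}
\begin{split}
2\Big|\int\omega u_0u_1\Big|&\le e^{-\nu/2}\int\omega\big(e^{\nu x}u_0^2+e^{\nu(1-x)}u_1^2\big)\\
&\le e^{3/10}e^{-\nu/2}\big(\omega(0)\|u_0\|^2+\omega(1)\|u_1\|^2\big).
\end{split}
\end{equation}
Inserting \eqref{eq:half} and \eqref{eq:cross} in
\[
\|u\|_\omega^2=\|u_\circ+u_0\|_\omega^2+\|u_\circ+u_1\|_\omega^2-\|u_\circ\|_\omega^2+2\int\omega u_0u_1
\]
bounds the relative error in (ii) by $2(e^{6\theta}-1)+e^{3/10}e^{-1/(40\delta)}$. The claim follows for $c$ small enough.
\end{proof}

For each entity $\Gamma$ we fix one of its parametrizations. Let $X_\Gamma$ be the tensor product of the spaces $X_\circ$ in its tangential directions, with $X_\Gamma=\mathbb R$ for a vertex. If $\Gamma$ belongs to patch $r$, each normal coordinate has a fixed value $j\in\{0,1\}$ on $\Gamma$. Let $\Psi_\Gamma^{(r)}$ be the product of the corresponding functions $\psi_j$ of the normal coordinates, the empty product being $1$. For $v\in X_\Gamma$, we define $E_\Gamma v$ by
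\[
(E_\Gamma v)\circ\bF^{(r)}=v\otimes\Psi_\Gamma^{(r)}
\]
on the patches to which $\Gamma$ belongs, and as zero on the others.

The trace of $E_\Gamma v$ on an entity $\Gamma'$ vanishes unless $\Gamma\subset\overline{\Gamma'}$, in which case it depends only on $v$ and the knots of $\Gamma'$. Hence $E_\Gamma v\in V_h$. On each patch, these functions give the tensor product of the univariate splittings, so the sum of the spaces $E_\Gamma X_\Gamma$ is direct. Each glued B-spline corresponds to exactly one basis function of one $X_\Gamma$, so the dimensions agree and
\begin{equation}\label{eq:direct}
V_h=\bigoplus_\Gamma E_\Gamma X_\Gamma .
\end{equation}
On $\Gamma$ we use the weight
\[
\omega_\Gamma:=\sum_r\|\Psi_\Gamma^{(r)}\|^2\,\omega^{(r)}|_\Gamma ,
\]
where the sum runs over the patches to which $\Gamma$ belongs and the norm is taken in the normal variables. Let $\bP_\Gamma$ be the matrix \eqref{eq:P} for $X_\Gamma$, with a diagonal matrix admissible for $\omega_\Gamma$. For a vertex, $\bP_\Gamma=\omega_\Gamma$. If $\E_\Gamma$ is the matrix of $E_\Gamma$, we set
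\begin{equation}\label{eq:Pmp}
\Pmp^{-1}:=\sum_\Gamma\E_\Gamma\bP_\Gamma^{-1}\E_\Gamma^T .
\end{equation}

\begin{thm}\label{thm:mp}
Let Assumption \ref{ass:mp} hold. Set $\chi=\max_r\chi(\omega^{(r)})$, $\theta=\max_r\theta(\omega^{(r)})$ and $\varepsilon=\theta+e^{-1/(40\delta)}$. There are absolute constants $c,C>0$ such that:
\begin{enumerate}
\item[(i)] $\kappa(\Pmp^{-1}\M)\le e^{6d}\chi^4$;
\item[(ii)] if $\varepsilon\le c$, then $\bu^T\Pmp\bu\sim_{Cd\varepsilon}\bu^T\M\bu$, and hence $\kappa(\Pmp^{-1}\M)\le e^{2Cd\varepsilon}$.
\end{enumerate}
In particular, $\kappa(\Pmp^{-1}\M)\to1$ whenever $H\log(p+1)\to0$. If all $\log\omega^{(r)}$ are Lipschitz with constant $\Lambda$, then
\[
\kappa(\Pmp^{-1}\M)\le1+C(d,\Lambda)\,hp\log(p+1).
\]
\end{thm}

\begin{proof}
Write $u=\sum_\Gamma E_\Gamma v_\Gamma$. By \eqref{eq:direct}, the block matrix $\E=[\E_\Gamma]_\Gamma$ is invertible, so $\bu^T\Pmp\bu=\sum_\Gamma\boldsymbol v_\Gamma^T\bP_\Gamma\boldsymbol v_\Gamma$. We compare both quadratic forms with
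\[
\Sigma:=\sum_\Gamma\int\omega_\Gamma v_\Gamma^2,
\]
where the integrals are taken in parametric coordinates and are point values at vertices.

\emph{Part I: the mass matrix.}
On each patch we apply Lemma \ref{lem:split}(i) in each variable and bound the weight by its extreme values. Summing over the patches gives $\bu^T\M\bu\sim_{3d+\log\chi}\Sigma$. If $\varepsilon\le c$, we instead replace $\omega^{(r)}$ by its regularization \eqref{eq:reg}, apply Lemma \ref{lem:split}(ii) in each variable, and return to $\omega^{(r)}$. This gives $\bu^T\M\bu\sim_{Cd\varepsilon+\theta}\Sigma$.

\emph{Part II: the preconditioner.}
Each $\omega_\Gamma$ is a positive combination of traces of the patch weights, so $\chi(\omega_\Gamma)\le\chi$ and $\theta(\omega_\Gamma)\le\theta$. Theorem \ref{thm:patch} on each entity gives $\bu^T\Pmp\bu\sim_{\log\chi}\Sigma$, and also $\bu^T\Pmp\bu\sim_{(3d+2)\theta}\Sigma$ if $\theta\le1/10$.

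The two parts prove (i) and (ii). The remaining statements follow as in Theorem \ref{thm:patch}, since $e^{-1/(40\delta)}\le40\delta$.
\end{proof}

\begin{rem}
The constants do not depend on the number of patches, on the number of patches sharing an entity, or on the jumps of the weight across interfaces.
\end{rem}

\section{Application and cost}\label{sec:cost}

On a patch, the setup consists of $d$ univariate banded Cholesky factorizations and the diagonal matrix $\W$, as for $\Pold$. The system $\bP\by=\boldsymbol z$ is then solved in three steps:
\begin{enumerate}
\item solve $(\bL_d\otimes\dots\otimes\bL_1)\boldsymbol z'=\boldsymbol z$;
\item set $\by'=\W^{-1}\boldsymbol z'$;
\item solve $(\bL_d^T\otimes\dots\otimes\bL_1^T)\by=\by'$.
\end{enumerate}
A triangular solve in one direction takes at most $(2p+1)\Ndof$ operations. The total is at most $(2d(2p+1)+1)\Ndof$, which is one diagonal scaling less than for $\Pold$.

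On several patches, $\E$ acts patchwise as a Kronecker product of matrices that differ from the identity in two columns. Products with $\E$ and $\E^T$ can therefore be computed patch by patch in linear time, after dividing shared unknowns by their multiplicity. For fixed $d$, applying \eqref{eq:Pmp} takes $O(p\sum_r\Ndof^{(r)})$ operations, the same order as in \cite{LST}.

To compare with the weight-adjusted inverse at equal cost, we allow two solves and one product with a mass matrix.

\begin{cor}\label{cor:quad}
If $\bu^T\bP\bu\sim_\varepsilon\bu^T\M\bu$ for all $\bu$ and $\varepsilon\le1/2$, then $\bP_2^{-1}:=2\bP^{-1}-\bP^{-1}\M\bP^{-1}$ is symmetric positive definite and $\kappa(\bP_2^{-1}\M)\le1+3\varepsilon^2$.
\end{cor}

\begin{proof}
The eigenvalues of $\bP_2^{-1}\M$ are $1-(1-\lambda)^2$, where $\lambda$ is an eigenvalue of $\bP^{-1}\M$, and $|1-\lambda|\le e^\varepsilon-1\le1.3\,\varepsilon$.
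\end{proof}

For positive Lipschitz weights and small $hp\log(p+1)$, Theorems \ref{thm:patch} and \ref{thm:mp} thus give the bound $1+C(hp\log(p+1))^2$ on one or several patches.

\section{Comparison on a model problem}\label{sec:model}

In this section $\omega=1+x_1$, which is the Jacobian determinant of the bilinear map $(x_1,x_2)\mapsto(x_1,(1+x_1)x_2)$. We use the full spline space of maximal smoothness on a uniform mesh, and $\W$ is as in \eqref{eq:old}.

The matrices $\M$, $\bP$ and $\Pold$ have the same Kronecker factors in all directions but the first, so we may take $d=1$. We use the variable $y=x/h$ and drop the common factor $h$ from the matrices. The knots become integers and $\omega=1+hy$. Let $N_j$ be the cardinal B-spline with knots $j,\dots,j+\ell$. When it belongs to the basis, symmetry shows that its entry of $\W$ is
\begin{equation}\label{eq:wj}
w_j=1+h(j+\ell/2).
\end{equation}

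\subsection{Sharpness of the rate}

\begin{prop}\label{prop:sharp}
For the model problem and each $p\ge7$,
\[
\liminf_{h\to0}\frac{\kappa(\bP^{-1}\M)-1}{h}\ge\frac{\ell}{6\pi}\log\frac\ell7 .
\]
\end{prop}

\begin{proof}
The Gram matrix of $(N_j)_{j\in\mathbb Z}$ has the symbol
\[
g(t)=\sum_{k\in\mathbb Z}\Big(\frac{2\sin(t/2)}{t+2\pi k}\Big)^{2\ell}=|a(e^{\ii t})|^2,
\]
where $a(z)=\sum_{k=0}^pa_kz^k$ has $a_0>0$ and all its zeros in $(-\infty,-1)$ \cite{Sch}. In particular, $g$ is smallest at $t=\pi$.

We number the basis so that $N_j$ has index $j$. Away from the right end, the rows of $\bL$ do not depend on $h$. We first check that $[\bL]_{j,j-k}\to a_k$ as $j\to\infty$; limits of this kind are studied in \cite{GMRS}. Let $1/a(z)=\sum_{k\ge0}\alpha_kz^k$ and $\phi_j^*=\sum_k\alpha_kN_{j-k}$. The functions $\phi_j^*$ are orthonormal on $\mathbb R$, and $N_j=\sum_ka_k\phi_{j-k}^*$. Any $v$ in the span of the basis functions preceding $N_j$ is the restriction to $(0,\infty)$ of some $\widetilde v\in\operatorname{span}\{N_{-p},\dots,N_{j-1}\}$, with $\|\widetilde v\|_{(-\infty,0)}\le C(p)\|v\|$. Since $\widetilde v$ is orthogonal to $\phi_j^*$,
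\[
\Big|\int_0^\infty\phi_j^*v\Big|\le C(p)\,\|\phi_j^*\|_{(-\infty,0)}\|v\|,
\]
and $\|\phi_j^*\|_{(-\infty,0)}\to0$. On $(0,\infty)$, the function $\phi_j^*-\alpha_0N_j$ lies in that same span, and $\alpha_0>0$. Hence $\|\phi_j-\phi_j^*\|\to0$, and $[\bL]_{j,j-k}=(N_j,\phi_{j-k})\to a_k$.

Away from the ends, symmetry gives $[\M]_{i,j}=\frac12(w_i+w_j)[\Mp]_{i,j}$, so that
\[
[\bP-\M]_{i,j}=-\frac h2\sum_k[\bL]_{i,k}[\bL]_{j,k}\big((i-k)+(j-k)\big).
\]
Far from the origin, the entries of $(\bP-\M)/h$ therefore approach those of the Toeplitz matrix with symbol $-g(t)\operatorname{Re}(za'(z)/a(z))$, $z=e^{\ii t}$. For a long alternating vector $\bu$ placed far from the origin, $\bu^T(\bP-\M)\bu/(h\,\bu^T\Mp\bu)$ is then arbitrarily close to $\tau:=a'(-1)/a(-1)$. For fixed $\bu$ we have $\bu^T\M\bu\to\bu^T\Mp\bu$ as $h\to0$. Since $\bP$ and $\M$ have the same first diagonal entry, the quotient of their quadratic forms also takes the value $1$. So the lower limit in the statement is at least $\tau$.

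Now $-\tau$ is the radial derivative at $z=-1$ of $\log|a|$, which is the harmonic extension of $\frac12\log g$. The Poisson formula gives
\[
\tau=\frac1{4\pi}\int_0^\pi\frac{\log\big(g(\pi-t)/g(\pi)\big)}{\sin^2(t/2)}\,dt,
\]
with a nonnegative integrand. We have $g(\pi)\le3(2/\pi)^{2\ell}$ and $g(\pi-t)\ge(2\cos(t/2)/(\pi-t))^{2\ell}$. For $7/\ell\le t\le1$ the numerator is therefore at least $2\ell(t/\pi-t^2/7)-\log3\ge\ell t/6$. Integration over this range, with $\sin^2(t/2)\le t^2/4$, completes the proof.
\end{proof}

\subsection{Exponential growth for the original scaling}

\begin{thm}\label{thm:exp}
There is an absolute constant $p_0$ such that, for the model problem, all $p\ge p_0$ and all $h\le1/(4\ell)$,
\[
\kappa(\Pold^{-1}\M)\ge1+h\,e^{p/25}.
\]
\end{thm}

\begin{proof}
Write $\kappa=\kappa(\Pold^{-1}\M)$. Let $Y$ be the span of the basis functions whose support meets $(0,2\ell)$, with the unweighted $L^2$ inner product. Its elements are supported in $[0,3\ell]$, where $1\le\omega\le1+3\ell h$. Let $\mathcal W:Y\to Y$ multiply the $i$-th B-spline coefficient by $w_i$.

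\emph{Part I: $\kappa$ controls $\mathcal W$.}
Since $\M$ and $\Pold$ have the same diagonal, the spectrum of $\Pold^{-1}\M$ lies in $[1/\kappa,\kappa]$. Let $\lambda=\kappa(1+3\ell h)$. From $\boldsymbol v^T\Pold\boldsymbol v=\|\mathcal W^{1/2}v\|^2$ we get
\[
\lambda^{-1}\|v\|^2\le\|\mathcal W^{1/2}v\|^2\le\lambda\|v\|^2,\qquad v\in Y .
\]
Applying this twice shows that the singular values of $\mathcal W$ lie in $[1/\lambda,\lambda]$. By the polar decomposition,
\begin{equation}\label{eq:polar}
\|\mathcal W^*-\mathcal W^{-1}\|\le\lambda-\lambda^{-1}\le4(\kappa-1)+6\ell h .
\end{equation}

\emph{Part II: an exponentially small spline.}
Let $p\ge33$, $k=\lfloor p/11\rfloor\ge3$ and $n=\ell+k$. Denote by $G_n$ the B-spline of order $n$ with unit integral and knots $0,0,1,\dots,n-1$, and set $u=G_n^{(k)}$. Then $u\in Y$ is supported in $[0,2\ell]$ and is orthogonal to quadratic polynomials. Moreover
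\[
u=\gamma_*G_\ell+\sum_{j=0}^{k-1}\gamma_jN_j,\qquad\gamma_*=n/\ell\ge1,
\]
because the leading term of $G_n$ at $0$ is $ny^{n-2}/(n-2)!$.

The Fourier transform of $G_n$ is $n!\,(-\ii\xi)^{-n}[0,0,1,\dots,n-1]e^{-\ii\xi y}$. The divided difference vanishes at $\xi=0$, and its derivative in $\xi$ is
\[
-\ii\,[0,1,\dots,n-1]e^{-\ii\xi y}=-\ii\,\frac{(e^{-\ii\xi}-1)^{n-1}}{(n-1)!}.
\]
Hence the Fourier transform of $u$ satisfies
\[
|\mathcal Fu(\xi)|\le n|\xi|^{-\ell}\int_0^{|\xi|}|2\sin(t/2)|^{p+k}\,dt .
\]
On $[0,2\pi]$ we have $2\sin(t/2)\le te^{-t^2/24}$. Since $12k\le p+k$, we also have $t^ke^{-(p+k)t^2/24}\le e^{-k/2}$. Thus $|\mathcal Fu(\xi)|\le2e^{-k/2}$ for $|\xi|\le2\pi$, while $|\mathcal Fu(\xi)|\le n2^{p+k}|\xi|^{-p}$ for $|\xi|>2\pi$. By Plancherel's theorem,
\begin{equation}\label{eq:small}
\|u\|\le Ce^{-p/22}.
\end{equation}

\emph{Part III: $\mathcal Wu$ is much larger.}
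For $i\in\{*,0,\dots,k-1\}$, let $\mu_i$ and $\sigma_i^2$ be the mean and the variance of the densities $G_\ell,N_0,\dots,N_{k-1}$, respectively. By \eqref{eq:peano} applied to monomials, a B-spline density with knots $s_0,\dots,s_\ell$ of average $\bar s$ has mean $\bar s$ and variance $\sum_j(s_j-\bar s)^2/((\ell+1)(\ell+2))$. Therefore $\mu_j=j+\ell/2$ and $\sigma_j^2=\ell/12$ for $j\ne*$, and
\[
\frac\ell{12}-\sigma_*^2=\frac{\ell^2}{(\ell+1)^2(\ell+2)}\ge\frac1{5\ell}.
\]
The vanishing moments of $u$ read $\sum_i\gamma_i=\sum_i\gamma_i\mu_i=\sum_i\gamma_i(\mu_i^2+\sigma_i^2)=0$.

Let $v\in Y$ have as coefficients the Greville points minus $\mu_*$. Then $v=y-\mu_*$ on $(0,2\ell)$, so $(u,v)=0$ and $(\mathcal Wu,v)=\sum_i\gamma_iw_i(\mu_i-\mu_*)$. The term $i=*$ vanishes whatever the value of $w_*$. By \eqref{eq:wj} we may thus replace every $w_i$ by $1+h\mu_i$, and we obtain
\begin{equation}\label{eq:large}
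(\mathcal Wu,v)=h\sum_i\gamma_i\mu_i^2=-h\sum_i\gamma_i\sigma_i^2=h\gamma_*\Big(\frac\ell{12}-\sigma_*^2\Big)\ge\frac h{5\ell}.
\end{equation}
The coefficients of $v$ have modulus at most $3\ell$. By the partition of unity, $\|v\|\le(3\ell)^{3/2}$ and $\|\mathcal W^{-1}v-v\|\le3\ell h(3\ell)^{3/2}$. Since
\[
(\mathcal Wu,v)=\big(u,(\mathcal W^*-\mathcal W^{-1})v\big)+\big(u,\mathcal W^{-1}v-v\big),
\]
the estimates \eqref{eq:polar}--\eqref{eq:large} give $h/(5\ell)\le C\ell^{3/2}e^{-p/22}(\kappa-1+\ell h)$. Hence $\kappa-1\ge h\,(c\,\ell^{-5/2}e^{p/22}-\ell)$, which exceeds $he^{p/25}$ for large $p$.
\end{proof}

\begin{rem}
For $h=p^{-2}$ and $p\to\infty$, the model problem has $\kappa(\Pold^{-1}\M)\to\infty$ exponentially fast, while $\kappa(\bP^{-1}\M)\to1$. The exponent in Theorem \ref{thm:exp} is not optimized and the resulting $p_0$ is large, so there is no conflict with the experiments of \cite{LST}, where $p\le6$.
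\end{rem}

\section{Conclusions}\label{sec:concl}

Moving the diagonal scaling between the Cholesky factors keeps the cost of the preconditioner of \cite{LST} and removes its exponential dependence on the degree. For positive Lipschitz Jacobian determinants and arbitrary knots, the condition number is uniformly bounded and at most $1+Chp\log(p+1)$, on one patch and on conforming multipatch domains. The rate is attained for a bilinear map.

The results are theoretical. The numerical constants, such as the one in \eqref{eq:delta}, are not optimized, and we have not run experiments, so we make no claim about which scaling is better at low degree. For singular patches we have only the polynomial bound of Proposition \ref{prop:sing}, whose best exponent remains open.

\begin{thebibliography}{99}
\bibitem{AJ} M.~Ainsworth, S.~Jiang, Preconditioning the mass matrix for high order finite element approximation on triangles, SIAM J. Numer. Anal. 57 (2019).
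\bibitem{dB} C.~de Boor, A Practical Guide to Splines, revised edition, Springer, 2001.
\bibitem{BG} Yu.~A.~Brudnyi, M.~I.~Ganzburg, On an extremal problem for polynomials in $n$ variables, Math. USSR-Izv. 7 (1973).
\bibitem{CE} J.~Chan, J.~A.~Evans, Multi-patch discontinuous Galerkin isogeometric analysis for wave propagation: explicit time-stepping and efficient mass matrix inversion, Comput. Methods Appl. Mech. Engrg. 333 (2018).
\bibitem{Dau} I.~Daubechies, Ten Lectures on Wavelets, SIAM, 1992.
\bibitem{GC} L.~Gao, V.~M.~Calo, Fast isogeometric solvers for explicit dynamics, Comput. Methods Appl. Mech. Engrg. 274 (2014).
\bibitem{GMRS} T.~N.~T.~Goodman, C.~A.~Micchelli, G.~Rodriguez, S.~Seatzu, On the Cholesky factorization of the Gram matrix of locally supported functions, BIT 35 (1995).
\bibitem{Hor} L.~H\"ormander, The Analysis of Linear Partial Differential Operators I, Springer, 1983.
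\bibitem{HCB} T.~J.~R.~Hughes, J.~A.~Cottrell, Y.~Bazilevs, Isogeometric analysis: CAD, finite elements, NURBS, exact geometry and mesh refinement, Comput. Methods Appl. Mech. Engrg. 194 (2005).
\bibitem{Jiang} S.~Jiang, Preconditioning the $p$-FEM Mass Matrix: Theory, Implementation, and Applications, Ph.D. thesis, Brown University, 2020.
\bibitem{KLSTV} B.~Kapidani, G.~Loli, G.~Sangalli, M.~Tani, R.~V\'azquez, Isogeometric multi-patch preconditioner for time-dependent electromagnetic problems, arXiv:2609.35636 (2026).
\bibitem{LNP} X.~Liu, H.~Nassar, K.~Podg\'orski, Splinets -- efficient orthonormalization of the B-splines, arXiv:1910.07341 (2019).
\bibitem{LST} G.~Loli, G.~Sangalli, M.~Tani, Easy and efficient preconditioning of the isogeometric mass matrix, arXiv:2006.02313 (2020).
\bibitem{NS} J.~A.~Nitsche, A.~H.~Schatz, Interior estimates for Ritz--Galerkin methods, Math. Comp. 28 (1974).
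\bibitem{OB} J.~Owezarek, W.~Barham, Compatible weight-adjusted mass preconditioning, arXiv:2612.17006 (2026).
\bibitem{PS} M.~Passenbrunner, A.~Shadrin, On almost everywhere convergence of orthogonal spline projections with arbitrary knots, arXiv:1308.4824 (2013).
\bibitem{Sch} I.~J.~Schoenberg, Cardinal Spline Interpolation, SIAM, 1973.
\bibitem{VSB} Y.~Voet, E.~Sande, A.~Buffa, A mathematical theory for mass lumping and its generalization with applications to isogeometric analysis, arXiv:2212.03614 (2022).
\end{thebibliography}

\end{document}
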